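# Distributional Reinforcement Learning Discovers Multiple Discount Factors in Delayed-Reward Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which features does a network build when it learns a return distribution by bootstrapping? We study policy evaluation in two-layer linear networks with categorical outputs and squared loss, on tasks whose only reward arrives at the end of an episode. Training uses one discount factor $\gamma$, with horizon $H=1/(1-\gamma)$. At every fixed point, the features in use solve a Bellman equation with a matrix discount, and each eigenvector of that matrix gives a classical value function with a discount factor of its own.

If the chain is reversible and reward size does not depend on where the reward is obtained, every fixed point of rank $k$ is within $O(kH^3)\exp(-\pi^2k/(4\log 85H))$ of the full-width solution. The bound does not depend on the number of states, and no rank-$k$ model improves the constant $\pi^2/4$ in the worst case. For histogram outputs with finitely many state-dependent reward sizes, we prove convergence to a fixed point with exponentially small error from almost every orthonormal initialization. This assumes reversibility, a fast readout and a generic rank condition. The learned features transfer to every shorter horizon and every revaluation of the outcomes. With one reward size, a rich transition spectrum and enough units, the learned horizons are spread evenly on a logarithmic axis.

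## 1 Introduction

A distributional reinforcement learning (dRL) agent predicts the whole distribution of its return and then usually acts on the mean. The standard account of why this pays is that the extra predictions shape the agent's features (Bellemare et al., 2017; Lyle et al., 2019). Anonymous (2026) made this account exact for a two-layer linear network on single-step tasks, where the hidden layer is given by the singular value decomposition of a matrix of reward statistics. That analysis leaves out delayed reward and bootstrapping. Once they are present, the targets depend on the network's own errors, and the singular value decomposition no longer describes what a narrow network learns.

Delay also raises a question in neuroscience. Dopamine neurons differ in their optimism (Dabney et al., 2020) and in how steeply they discount the future (Masset et al., 2025; Sousa et al., 2025). Models typically obtain the second kind of diversity by supplying a range of discount factors by hand (Fedus et al., 2019; Tiganj et al., 2019; Tano et al., 2020). We show that distributional temporal-difference (TD) learning through a narrow hidden layer produces this range by itself.

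We prove that:

- (i) in delayed-reward tasks, the eigen-directions of the hidden layer are classical value functions with self-selected discounts (Sec. 3);
- (ii) with a single type of outcome and a condition weaker than reversibility, every fixed point has error exponentially small in its rank, at the best possible rate for reversible chains (Sec. 4);
- (iii) for histogram outputs on reversible chains, under a generic rank condition, learning with a fast readout converges from almost every orthonormal start to features that support transfer (Sec. 5.1);
- (iv) for the same outputs and chains, with one reward size and a rich spectrum, the learned horizons tile logarithmic time (Sec. 5.2).

Our outputs are linear in the return distribution. Expectile outputs, which Anonymous (2026) studied, are not covered. Proofs are in the Appendix.

## 2 Background and theoretical setup

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for the operator norm. Throughout, $0<\gamma<1$ and $\rho=\sqrt\gamma$, so that $1-\rho\ge 1/(2H)$.

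### 2.1 Tasks and classical values

We evaluate a fixed policy on a finite set of states. A transition from $s$ yields a bounded reward $r$. It either continues to a state $s'$ ($\iota=1$) or ends the episode ($\iota=0$). The return is $G=\sum_t\gamma^tr_t$. Let $P(s,s')$ be the probability of continuing to $s'$.

States are sampled from a positive distribution $\mu$ with $\mu^\top P\le\mu^\top$, as holds for on-policy sampling. Inputs $x(s)\in\mathbb R^d$ are whitened, $\mathbb E[xx^\top]=I$. By Cauchy–Schwarz,
$$A=\mathbb E[\iota\,x(s)x(s')^\top]$$
satisfies $\|A\|\le1$. The chain is **reversible** if $\mu(s)P(s,s')$ is symmetric, and then $A$ is symmetric. An example is a random walk in an undirected maze, stopped at goal states, with $\mu$ proportional to degree.

A **delayed-reward task** pays nothing before the terminating transition, at time $T$. It then pays a random reward $r_T\in[-1,1]$, whose law may depend on the last state. Single-step tasks are the case $P=0$.

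For a discount $|\nu|<1$ and a payoff function $u$ with $u(0)=0$, the classical value is $V_{\nu,u}(s)=\mathbb E[\nu^Tu(r_T)\mid s]$. Its **classical TD solution** is the linear function of $x$ with weights
$$(I-\nu A)^{-1}\,\mathbb E[x\,u(r)].\tag{1}$$
For one-hot inputs this function equals $V_{\nu,u}$.

### 2.2 Distributional codes

The output $\hat y(s)$ lies in a real Hilbert space. A **code** specifies a TD target
$$y=g(r)+\iota B_r\,\hat y(s'),\qquad g(0)=0,\quad\|B_r\|\le\rho,$$
with $g$ bounded and $B_r$ linear. Write $B=B_0$. Classical RL (cRL) has one output, with $g(r)=r$ and $B_r=\gamma$. We use two distributional examples.

**Cumulative code.** For nonnegative rewards and returns in $[0,1]$, the output in $L^2[0,1]$ estimates $t\mapsto\Pr(G>t)$. Here $g(r)=1_{[0,r)}$ and $(B_rf)(t)=f((t-r)/\gamma)$, with $f$ extended by zero. Averaging the target over the bins of any grid is an orthogonal projection, so it again gives a code. This is the categorical backup under the Cramér loss (Rowland et al., 2018; Bellemare et al., 2019).

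**Histogram code.** Suppose a delayed-reward task has nonzero reward sizes $r_1,\dots,r_m$, and the numbers $\gamma^nr_i$ ($n\ge0$) are distinct. Output $(n,i)$ estimates $(\gamma^n|r_i|)^{1/2}\Pr(G=\gamma^nr_i)$, so the squared error on each probability is weighted by the size of that return. Here
$$g(r_i)=|r_i|^{1/2}e_{0,i},\qquad Be_{n,i}=\rho\,e_{n+1,i}.$$
In particular, $B^\top B=\gamma I$ and $B^\top g(r)=0$.

### 2.3 The network and its fixed points

The network has $k$ hidden units $h=\Phi^\top x$ and output $\hat y=\Psi h$. Put $W=\Phi\Psi^\top$ and $R=\mathbb E[x(y-\hat y)^\top]$. Under squared loss, the expected TD updates of $\Phi$ and $\Psi$ are proportional to $R\Psi$ and $R^\top\Phi$. A **fixed point** therefore satisfies
$$R\Psi=0,\qquad \Phi^\top R=0.\tag{2}$$
These equations do not depend on the learning rates or on the use of a target network.

The **rank** of a fixed point is the rank of $W$. A fixed point of rank $j$ remains one when $W$ is refactored through $j$ units. When describing fixed points we therefore take the width to equal the rank.

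In a delayed-reward task,
$$R=F+AWB^\top-W,\qquad F=\mathbb E[x\,g(r)^\top].$$
All three codes above have $|F|\le1$. The **full-width solution** $W^*$ is the unique solution of $R=0$. For one-hot inputs and no binning, it encodes the true return distributions. The root-mean-square difference between the outputs of $W$ and $W^*$ is
$$|W-W^*|\le |R|/(1-\rho)\le 2H|R|.\tag{3}$$

## 3 What the hidden units compute

**Theorem 1.** *At a fixed point of rank $k$, choose the hidden basis so that $\Psi^\top\Psi=I$. Put $N_r=\Psi^\top B_r\Psi$ and $N=N_0$.*

*(a) For any task and code, the hidden layer solves the projected Bellman equation*
$$\mathbb E\big[x(s)\,\big(\Psi^\top g(r)+\iota N_rh(s')-h(s)\big)^\top\big]=0.\tag{4}$$

*(b) In a delayed-reward task, let $N^\top\ell=\nu\ell$ with $\ell\ne0$, possibly complex. Then $|\nu|\le\rho$, and $\ell^\top h$ is the classical TD solution with discount $\nu$ and payoff $u(r)=\ell^\top\Psi^\top g(r)$.*

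*(c) For the histogram code, $N=\gamma M$, where $M=(\Phi^\top\Phi)^{-1}\Phi^\top A\Phi$ is the least-squares transition matrix of the hidden layer. If the chain is also reversible, the hidden layer has a basis of $k$ classical TD solutions with real discounts in $[-\gamma,\gamma]$.*

We call the eigenvalues $\nu_1,\dots,\nu_k$ of $N$ the **learned discounts**.

It is elementary that the full return distribution contains such values: with unit reward, $\mathbb E[G^p]$ is the value at discount $\gamma^p$. Theorem 1 concerns a network that may be far too narrow to represent that distribution. Its outputs can be inaccurate while its features solve classical Bellman equations exactly. A cRL network has rank at most one, and its only learned discount is $\gamma$.

The fixed-point results (Theorems 1, 2 and 5) extend to nonlinear encoders. Suppose the Jacobian from the encoder's parameters to $(h(s))_s$ is onto. Stationarity then forces $\Psi^\top\mathbb E[y-\hat y\mid s]=0$ at every state. Together with stationarity of the readout, this is Eq. (2) for one-hot inputs.

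## 4 How accurate the fixed points are

Theorem 1 leaves open whether the learned discounts are useful. They could, for example, all cluster at one timescale. We now show that Eq. (2) alone forces a good choice.

Call a delayed-reward task **single-outcome** if $F=af^\top$ has rank one. This holds whenever the law of the reward, given that it is nonzero, is the same in all states. The probability and delay of reward may still vary freely.

For $0<\omega\le\pi/2$, let $\Lambda_\omega$ be the closure of the lens
$$\Big\{z:|z|<1,\ \Big|\arg\frac{1+z}{1-z}\Big|\le\frac\pi2-\omega\Big\}.$$
Let $K=\{v^*Av:v\in\mathbb C^d,\ |v|=1\}$ be the numerical range of $A$. Reversible chains have $K\subseteq[-1,1]=\Lambda_{\pi/2}$.

**Theorem 2.** *Consider a single-outcome task with any code. A fixed point of rank $k$ exists for every $1\le k\le\operatorname{rank}W^*$. If $K\subseteq\Lambda_\omega$, then every fixed point of rank $k\ge1$ satisfies*
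$$|W-W^*|\le\frac{400\,kH^3}{\omega}\,|F|\,\exp\Big(-\frac{\pi\omega k}{2\log(85H)}\Big).\tag{5}$$

For reversible chains, rank $O(\log(2H)\log(2H/\varepsilon))$ thus gives error at most $\varepsilon|F|$, whatever the number of states or outputs. Even unstable fixed points obey the bound.

The proof factors the TD error into a residual on the state side and a residual on the output side. These vary reciprocally with a complex parameter, so each can be estimated where it is best controlled.

For reversible chains the exponent in (5) is $\pi^2k/(4\log 85H)$. The next result shows that the constant $\pi^2/4$ is optimal.

**Proposition 3.** *For every $k\ge1$ and $\gamma$ there is a reversible task with unit reward and one-hot inputs such that, under the histogram code, every matrix $W$ of rank at most $k$ satisfies*
$$|W-W^*|\ge\frac1{3kH}\exp\Big(-\frac{\pi^2(k+2)}{4\log H}\Big).$$

Some condition on the chain is necessary. Take a one-way corridor of $n=\lfloor H\rfloor$ uniformly sampled cells, with one-hot inputs and unit reward. Its histogram solution has singular values $\gamma^{j/2}/\sqrt n$ for $0\le j<n$. Every model of rank at most $n/2$ then has squared error at least $1/(2e)$.

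## 5 How the discounts are learned and distributed

### 5.1 Convergence and transfer

We now use the histogram code with $m$ reward sizes, whose probabilities may depend on the state. Let $F_0\in\mathbb R^{d\times m}$ consist of the columns $(0,1),\dots,(0,m)$ of $F$. The other columns vanish.

Following Le Lan et al. (2023), we let the readout learn much faster than the hidden layer:
$$\dot\Phi=R\Psi,\qquad \Psi\text{ solves }\Phi^\top R=0,\qquad\Phi(0)^\top\Phi(0)=I.\tag{6}$$

**Theorem 4.** *Use the histogram code on a reversible chain, and suppose $[F_0,AF_0,\dots,A^{k-1}F_0]$ has rank $mk$. Every trajectory of (6) converges. For almost every orthonormal $\Phi(0)$, the limit is a fixed point of rank $k$ with*
$$|W-W^*|\le\varepsilon_k:=6\sqrt m\,H^{3/2}\exp\Big(-\frac{\pi^2\lfloor(k-1)/m\rfloor}{4\log(8H)}\Big).\tag{7}$$
*Freeze this hidden layer, and take any discount $|\nu|\le\gamma$ and any payoff function $u$. The classical TD solution on the $k$ hidden units differs from the one on all $d$ inputs, in root mean square, by at most*
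$$\varepsilon_k\Big(H\sum_i u(r_i)^2/|r_i|\Big)^{1/2}.$$

The rank condition holds for generic $(A,F_0)$ when $d\ge mk$. For $m=1$ it says only that $k\le\operatorname{rank}W^*$.

The transfer bound is an advantage for an agent that uses only means. After a change in time preference or in the worth of the outcomes, the agent need only relearn a readout. The single cRL feature offers no such guarantee. Take three states that terminate with unit reward with probabilities $1,\frac12,0$ per step and otherwise stay put. As $\gamma\to1$, the cRL feature tends to $(1,1,0)$, while the value at discount zero is $(1,\frac12,0)$.

### 5.2 The learned horizons tile logarithmic time

Take the histogram code with $m=1$ on a reversible chain, and write $a=F_0$. Assign to a discount $\nu$ the coordinate
$$\tau(\nu)=\operatorname{artanh}(\nu/\rho).$$
For $\gamma\ge\frac12$ and $0\le\nu\le\gamma$, this is half the logarithm of the horizon $1/(1-\nu)$, up to a bounded term.

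The timescales of the task are described by a probability measure $\mathfrak m$. For each eigenvalue $\lambda$ of $A$, it puts at $\tau(\gamma\lambda)$ the squared norm of the projection of $a/|a|$ on that eigenspace.

We count learned discounts with a fixed smooth window. Let $\mathcal G(t)=-\log|\tanh t|$, whose integral over $\mathbb R$ is $\pi^2/4$, and set
$$\varphi(t)=\frac4{\pi^2}\int_{t-1/2}^{t+1/2}\mathcal G,\qquad n(t)=\sum_{j=1}^k\varphi\big(t-\tau(\nu_j)\big),\qquad\bar n=\max_t n(t).$$
The window $\varphi$ is a probability density with exponential tails.

**Theorem 5.** *In this setting, suppose every closed subinterval of length $k^{-2}$ of an interval $\mathcal I$ has $\mathfrak m$-mass at least $p_0>0$. At every fixed point of rank $k$, we have $\bar n\ge k/(2\log 30H)$ and*
$$\bar n-4-\tfrac12\log(kH/p_0)\le n(t)\le\bar n\qquad\text{whenever }[t-\tfrac12,t+\tfrac12]\subseteq\mathcal I.$$

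The smoothed density is therefore nearly flat once $k\gg\log(2H)\log(2kH/p_0)$, however uneven $\mathfrak m$ is. For example, take a lazy random walk with one-hot inputs in a corridor of $Z\ge2Hk^2$ cells. The hypothesis holds with $p_0=(2Z+1)^{-3}$ on the whole range $0\le\nu\le\gamma$ (App. E).

## 6 Discussion

In single-step tasks, distributional learning organizes states by reward statistics. In delayed-reward tasks it also organizes them by timescale. On reversible chains, the timescales that bootstrapping selects achieve essentially the best worst-case rate available at that width in the single-outcome case.

**Relation to prior work.** Le Lan et al. (2023) characterized bootstrapped features for auxiliary tasks that share one discount and do not exchange targets. The distributional backup couples its outputs, and this coupling creates the new discounts. Tano et al. (2020) worked in the opposite direction, decoding reward timing from a supplied range of discounts. Tang et al. (2023) used conserved orthonormality and a Lyapunov function to study self-predictive learning.

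The closest mathematics is in model reduction. Self-consistent interpolation points like those in Theorem 1(c) go back to Meier & Luenberger (1967). Flagg & Gugercin (2013) related such points to orthogonal residuals of Sylvester equations, and Beckermann (2011) derived residual formulas and bounds for prescribed points. The energy in App. D is the one studied by Benner & Breiten (2014). Flagg et al. (2012) proved local convergence of a related iteration. The conformal averaging in App. B follows Gonchar (1969), and Baratchart et al. (2001) obtained large-degree asymptotics in the scalar symmetric case. To our knowledge, the identification with distributional TD, the finite-width bounds for *all* fixed points, and Theorem 4 are new.

**Limitations.** We treat expected updates for a fixed policy. Expectile, quantile and softmax cross-entropy objectives fall outside our framework. With rewards during the episode, we obtain only Eq. (4). Convergence is proved only under the hypotheses of Theorem 4. The advantage we establish concerns transfer, since cRL already represents its own training target with one unit.

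**Predictions for neuroscience.** A circuit that learns return distributions with a single discount can contain population axes with many discounts, each with its own tuning to reward size. Individual neurons may mix these axes. In environments with many relaxation times, the model predicts roughly log-uniform horizons.

**Predictions for deep RL.** In goal-reaching tasks, values at shorter horizons should be linearly decodable from a categorical critic. For a linear readout, the learned discounts can be read from the weights alone, as the eigenvalues of $(\Psi^\top\Psi)^{-1}\Psi^\top B\Psi$.

# Appendix

## A The hidden Bellman equation (Theorem 1)

Eq. (2) is unchanged by an invertible change of hidden basis. When $\Psi^\top\Psi=I$,
$$\Psi^\top(y-\hat y)=\Psi^\top g(r)+\iota N_rh(s')-h(s),$$
so $R\Psi=0$ is Eq. (4).

In a delayed-reward task, Eq. (4) reads $\Phi=F\Psi+A\Phi N^\top$, with $\|N\|\le\rho$. Multiplying by $\ell$ gives $\Phi\ell=(I-\nu A)^{-1}F\Psi\ell$, which is (1).

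For the histogram code, $FB=0$ and $B^\top B=\gamma I$. Hence
$$0=\Phi^\top RB\Psi=\gamma\Phi^\top A\Phi-\Phi^\top\Phi N,$$
so $N=\gamma M$. If $A$ is symmetric, $M$ is similar to a symmetric contraction. Then $N^\top$ has a real eigenbasis with eigenvalues in $[-\gamma,\gamma]$, and (b) applies to each basis vector. ∎

## B Single-outcome fixed points (Theorem 2)

### B.1 Factoring the TD error

Write the fixed point as $W=\Phi Y\Psi^\top$, where now both $\Phi$ and $\Psi$ have orthonormal columns and $Y$ is invertible. Decompose orthogonally:
$$a=\Phi b+a_\perp,\quad A\Phi=\Phi M+A_\perp,\quad f=\Psi c+f_\perp,\quad B\Psi=\Psi N+B_\perp.$$
Eq. (2) says that three of the four blocks of $R$ vanish:
$$Y=bc^\top+MYN^\top,\qquad a_\perp c^\top=-A_\perp YN^\top,\qquad bf_\perp^\top=-MYB_\perp^\top.\tag{8}$$
The remaining block is $R=a_\perp f_\perp^\top+A_\perp YB_\perp^\top$.

For complex $\xi$ at which the inverses exist, define
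$$\alpha(\xi)=a_\perp+A_\perp(\xi-M)^{-1}b,\qquad\beta(\xi)=f_\perp+\xi B_\perp(I-\xi N)^{-1}c.$$
The first equation in (8) gives $\xi bc^\top=(\xi-M)Y+MY(I-\xi N^\top)$, and therefore
$$\xi(\xi-M)^{-1}bc^\top(I-\xi N^\top)^{-1}=Y(I-\xi N^\top)^{-1}+(\xi-M)^{-1}MY.$$
Expand $\alpha\beta^\top$ using this identity and the other two equations in (8). The terms containing $(\xi-M)^{-1}$ cancel. Those containing $(I-\xi N^\top)^{-1}$ sum to $A_\perp YB_\perp^\top$. Thus
$$R=\alpha(\xi)\beta(\xi)^\top.\tag{9}$$

Next we compute $\alpha$. Put
$$q(t)=\det(I-tN),\qquad\chi(t)=\det(t-M),\qquad a_1=q(A)^{-1}a.$$
The equation $R\Psi=0$ reads $\Phi Y=ac^\top+A\Phi YN^\top$. Iterating it gives, for each $z\in\mathbb C^k$,
$$\Phi Yz=p(A)a_1,\qquad\text{where}\quad \frac{p(t)}{q(t)}=c^\top(I-tN^\top)^{-1}z,\quad\deg p<k.\tag{10}$$
Counting dimensions shows that $a_1,Aa_1,\dots,A^{k-1}a_1$ is a basis of the span of $\Phi$. Consequently $\Phi^\top A^ia_1=M^i\Phi^\top a_1$ for $i\le k$. By Cayley–Hamilton, $v=\chi(A)a_1$ is orthogonal to $\Phi$.

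We also have $\alpha(\xi)=a-(\xi-A)\Phi(\xi-M)^{-1}b$. So $\alpha(\xi)=p_\xi(A)a_1$ for a polynomial $p_\xi$ of degree at most $k$ with $p_\xi(\xi)=q(\xi)$. Subtract a multiple of $\chi$ from $p_\xi$ to lower the degree below $k$. The resulting vector is both in and orthogonal to the span of $\Phi$, so the remainder polynomial is zero. Hence, with $\Theta=\chi/q$,
$$\alpha(\xi)=v/\Theta(\xi),\qquad v=\Theta(A)a.\tag{11}$$
Use (9) at a point $\xi'$, and (11) at both $\xi$ and $\xi'$. This gives
$$|R|=|\alpha(\xi)|\,|\beta(\xi')|\,\frac{|\Theta(\xi)|}{|\Theta(\xi')|}.\tag{12}$$
The numerical range of $M$ lies in $K$. So for $\xi\notin K$ and $\rho|\xi'|<1$,
$$|\alpha(\xi)|\le|a|\Big(1+\frac1{\operatorname{dist}(\xi,K)}\Big),\qquad|\beta(\xi')|\le\frac{|f|}{1-\rho|\xi'|}.\tag{13}$$

### B.2 Choosing the two points

We use an elementary estimate. If $|z|<1$, $|z'|\le\sigma<1$ and $0<\eta\le1$, then
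$$|\operatorname{artanh}z-\operatorname{artanh}z'|\ge\eta\quad\Longrightarrow\quad|z-z'|\ge\eta(1-\sigma)/2.\tag{14}$$
Otherwise the segment between the points would lie in the disc of radius $(1+\sigma)/2$, where $|\operatorname{artanh}'|\le2/(1-\sigma)$.

Take $\sigma=\gamma^{1/4}$, so that $1-\sigma\ge1/(4H)$. The map $w=\operatorname{artanh}(\sigma\xi)$ sends the disc $|\xi|<1/\sigma$ onto the strip $|\operatorname{Im}w|<\pi/4$. The lens is convex and contains $0$, so $K$ is sent into
$$|\operatorname{Re}w|\le L:=\tfrac12\log(8H),\qquad|\operatorname{Im}w|\le\pi/4-\omega/2.$$
Put $\eta=\omega/(4k)$ and $\theta=\omega/2-\eta$. Let $Q$ be the larger rectangle $|\operatorname{Re}w|\le L+\eta$, $|\operatorname{Im}w|\le\pi/4-\theta$.

The strip minus $Q$ is conformal to an annulus with radii $\kappa$ and $1$. By the Dirichlet principle, $2\pi/\log(1/\kappa)$ is at most the Dirichlet energy of the test function $(1-\operatorname{dist}(w,Q)/\theta)_+$. That energy is
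$$\frac{\operatorname{perimeter}(Q)+\pi\theta}{\theta}\le\frac{4L+3\pi/2}{\theta}\le\frac{2\log(85H)}{\theta}.$$
Since $k\theta=k\omega/2-\omega/4$, it follows that
$$\kappa^k\le\exp\Big(-\frac{\pi\theta k}{\log 85H}\Big)\le\frac43\exp\Big(-\frac{\pi\omega k}{2\log85H}\Big).$$

The $k$ zeros of $\Theta$ lie in $K$, and its poles have modulus at least $1/\rho>1/\sigma$. On the annulus, $\Theta$ is therefore holomorphic and zero-free, with winding number $k$. The mean of $\log|\Theta|$ over the circle of radius $t$ is then $k\log t$ plus a constant. So there are a point $\xi$ on the preimage of $\partial Q$ and a point $\xi'$ with $|\xi'|=1/\sigma$ such that $|\Theta(\xi)|\le\kappa^k|\Theta(\xi')|$.

At these points, (13) and (14) give
$$|\alpha(\xi)|\le(1+8H/\eta)|a|\le36kH|a|/\omega,\qquad|\beta(\xi')|\le4H|f|.$$
Substituting into (12) and then (3) proves (5).

### B.3 Existence

Let $k\le\operatorname{rank}W^*$. Since $W^*=\sum_nA^na(B^nf)^\top$, each of the sequences $(A^na)$ and $(B^nf)$ has its first $k$ terms independent.

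Let $\mathcal D$ be the set of real polynomials $q(t)=\prod_{j=1}^k(1-\nu_jt)$ with all $|\nu_j|\le\rho$. It is compact and semialgebraic, hence triangulable. Scaling the $\nu_j$ to zero contracts it to a point. By the Lefschetz theorem, every continuous self-map of $\mathcal D$ has a fixed point.

Define such a map in three steps.

1. Given $q$, let $\Phi$ be an orthonormal basis of $\{p(A)q(A)^{-1}a:\deg p<k\}$. Put $M=\Phi^\top A\Phi$ and $\tilde q(t)=\det(I-tM)$.
2. Put $f_1=\tilde q(B)^{-1}f$. Let $\Psi$ be an orthonormal basis of $\{p(B)f_1:\deg p<k\}$, and put $N=\Psi^\top B\Psi$.
3. Return $\det(I-tN)$.

At a fixed point of this map, set $b=\Phi^\top a$ and $c=\Psi^\top f$. The computation in (10) shows that the solution of $S=ac^\top+ASN^\top$ has the form $\Phi Y$. Likewise, the solution of $S'=fb^\top+BS'M^\top$ has the form $\Psi Y'$. Both $Y$ and $Y'^\top$ solve the first equation in (8), whose solution is unique. Thus $W=\Phi Y\Psi^\top$ satisfies (2).

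Finally, $\Psi^\top f_1$ is a cyclic vector of $N$. So is $c=\tilde q(N)\Psi^\top f_1$, because $\tilde q(N)$ is invertible. If $Yz=0$, then $p=0$ in (10). Hence $z^\top N^nc=0$ for all $n$, and $z=0$. The rank is therefore $k$. ∎

## C The lower bound (Proposition 3)

Put $n=\lfloor k/2\rfloor+1$ and $\Delta=\operatorname{artanh}(\gamma)/n$. For $1\le i\le n$, let $\lambda_i=\tanh((i-\frac12)\Delta)/\rho$, which lies in $(0,\rho)$.

For each $i$, take a pair of states. The first always moves to the second. The second moves back with probability $\lambda_i^2$ and otherwise terminates with reward $1$. Give the pair total mass $1/n$, split in the ratio $\lambda_i^2:1$.

This chain is reversible, and the eigenvalues of $A$ are $\pm\lambda_i$. Each of the two corresponding components of $a=F_0$ has magnitude
$$\frac{1-\lambda_i^2}{\sqrt{2n(1+\lambda_i^2)}}\ge\frac1{2H\sqrt n}.$$

In the eigenbasis, $W^*W^{*\top}$ has entries $a_ia_j/(1-z_iz_j)$. Here $z_i=\tanh w_i$, and $w_1,\dots,w_{2n}$ form an arithmetic progression with step $\Delta$. By Cauchy's determinant formula, the inverse of $[1/(1-z_iz_j)]$ has diagonal entries
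$$(1-z_i^2)\prod_{j\ne i}\coth^2(w_i-w_j)\le\exp\Big(4\sum_{l\ge1}\mathcal G(l\Delta)\Big)\le e^{\pi^2/(2\Delta)}.$$
Bound the norm of this inverse by its trace. All $2n>k$ singular values of $W^*$ are then at least $e^{-\pi^2/(4\Delta)}/(\sqrt8\,nH)$. The claim follows from $n\le k$ and $1/\Delta\le(k+2)/\log H$. ∎

## D Learning dynamics (Theorem 4)

### D.1 A Lyapunov function

Since $\Phi^\top R=0$, the flow preserves $\Phi^\top\Phi=I$. Put $M=\Phi^\top A\Phi$ and $b=\Phi^\top F_0$. The readout equation has a unique solution, in which the $n$th block of $\Psi^\top$ is $\rho^nM^nb$. Define
$$\Gamma=\Psi^\top\Psi,\qquad X=\Phi\Gamma\Phi^\top,\qquad\Sigma=FF^\top+\gamma AXA,\qquad E=\Sigma-X.$$
Then $\Gamma-\gamma M\Gamma M=bb^\top$. All these matrices are analytic in $\Phi$ on the compact manifold of orthonormal frames.

From $FB=0$ and $B^\top B=\gamma I$ we get $\Sigma=(R+W)(R+W)^\top$. Also $\Phi^\top(R+W)=\Psi^\top$. The velocity $V=\dot\Phi$ therefore satisfies
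$$V=R\Psi=E\Phi,\qquad\Phi^\top E\Phi=0.\tag{15}$$

Let $\mathcal LS=S-\gamma ASA$. By reversibility, $\mathcal L$ is self-adjoint with spectrum in $[1-\gamma,1+\gamma]$. Note that $E=FF^\top-\mathcal LX$. Define
$$J(\Phi)=2\langle FF^\top,X\rangle-\langle X,\mathcal LX\rangle.$$
By (15), this expression is stationary in $\Gamma$ at fixed $\Phi$. Hence $\nabla J=4V\Gamma$ and $\dot J=4\psi^2$, where $\psi=|V\Gamma^{1/2}|$.

Below, positive constants $c,C$ may depend on the trajectory. Let $J_\infty=\lim J$. The Łojasiewicz gradient inequality and compactness give $\vartheta\in(0,1)$ with $(J_\infty-J)^\vartheta\le C|\nabla J|$ at all large times. While $J<J_\infty$, it follows that
$$-\frac d{dt}(J_\infty-J)^{1-\vartheta}\ge c\,\psi^2/|V\Gamma|\ge c'\psi.$$
If $J$ reaches $J_\infty$, then $\psi=0$ afterwards. In either case $\int^\infty\psi\,dt<\infty$.

Next, $|V|^2=\langle R,V\Psi^\top\rangle\le C\psi$. Differentiating $\Phi^\top E\Phi=0$ gives
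$$\dot\Gamma-\gamma M\dot\Gamma M=2V^\top V+O(|V\Gamma|).$$
Thus $|\dot X|+|\dot E|\le C\psi$, and $X,E$ converge to limits $X_\infty,E_\infty$. Since $|V|^2$ is integrable with bounded derivative, $V\to0$. Every accumulation point of $\Phi$ is therefore a fixed point.

### D.2 The residual at a fixed point

At a fixed point $RW^\top=0$, so $E=RR^\top$. The ranges of $E$ and $X$ are orthogonal. Writing $j=\operatorname{rank}X$, we get
$$\operatorname{rank}E=\operatorname{rank}\Sigma-j\le m.$$

We claim that equality holds when $j<k$. Choose an orthonormal basis $\Phi_1$ of the range of $X$ that diagonalizes $\Phi_1^\top A\Phi_1$. The equation $E\Phi_1=0$ shows that the columns of $X\Phi_1$ have the form
$$\phi_i=(I-\nu_iA)^{-1}F_0u_i,\qquad u_i\in\mathbb R^m.$$
These $j$ columns are independent. The range of $\Sigma$ is spanned by $F_0$ and the vectors $A\phi_i$.

Suppose $F_0u_0+\sum_iy_iA\phi_i=0$, and multiply by $\prod_i(I-\nu_iA)$. The result is a relation among $F_0,\dots,A^jF_0$, which must be trivial by hypothesis. So
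$$u_0+t\sum_iy_i(1-\nu_it)^{-1}u_i=0\quad\text{identically in }t.$$
Setting $t=0$ gives $u_0=0$. The remaining sum then vanishes identically, so $\sum_iy_i\phi_i=0$ and all $y_i=0$. Hence $\operatorname{rank}\Sigma=j+m$, which proves the claim.

### D.3 Every trajectory converges

If $X_\infty$ has rank $k$, then $|V|\le C\psi$ at large times, and $\Phi$ converges.

Suppose instead that its rank is $j<k$. At each large time, rotate the hidden basis so that $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$. Here $\Gamma_1\succeq cI$ has size $j$, and $\zeta^2=\operatorname{tr}\Gamma_2\to0$. The rotation is used only for estimates at that time. Split $\Phi=[\Phi_1,\Phi_2]$ and $V=[V_1,V_2]$ accordingly. Put $\eta=|V_1|+\zeta^2$, and note that $|V_1|\le C\psi$.

Let $X_1=\Phi_1\Gamma_1\Phi_1^\top$ and $\Sigma_1=FF^\top+\gamma AX_1A$. Then $\Sigma_1$ is positive semidefinite of rank at most $j+m$, and
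$$\Sigma_1=E+X_1+O(\zeta^2),\qquad\Sigma_1\Phi_1=\Phi_1\Gamma_1+O(\eta).$$
Taking a Schur complement gives a matrix $U\in\mathbb R^{d\times m}$ with
$$\Sigma_1=\Sigma_1\Phi_1(\Phi_1^\top\Sigma_1\Phi_1)^{-1}\Phi_1^\top\Sigma_1+UU^\top.\tag{16}$$
The first term is $X_1+O(\eta)$, so
$$E=UU^\top+O(\eta),\qquad V=UU^\top\Phi+O(\eta).\tag{17}$$
By D.2, $E_\infty$ has rank $m$. Hence $U^\top U\succeq cI$ at large times.

From $\Phi_2^\top E\Phi_2=0$ we get $\operatorname{tr}(\Phi_2^\top\Sigma_1\Phi_2)\ge(1-\gamma)\zeta^2$. By (16), the same trace is $|U^\top\Phi_2|^2+O(\eta^2)$. Together with (17), this yields
$$\zeta\le C(|U^\top\Phi|+\eta)\le C'(|V|+\zeta^2).$$
Since $\zeta\to0$, we obtain $\zeta\le C|V|$, and therefore $\eta\le C\psi$.

By (17), the columns of $V$ are within $O(\eta)$ of the range of $U$. Thus $\langle V,EV\rangle\ge c|V|^2-C\psi|V|$. Since $\dot V=EV+\dot E\Phi$, at almost every large time
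$$\frac d{dt}|V|\ge c|V|-C\psi.$$
Now $|V|$ is bounded and $\psi$ is integrable. Hence $\int^\infty|V|\,dt<\infty$, and $\Phi$ converges.

### D.4 Inaccurate fixed points are unstable

Perturb a fixed point in a direction $S$ with $\Phi^\top S=0$. Then
$$dV=ES-(\mathcal L\,dX)\Phi,\qquad dX=D+\Phi\,d\Gamma\,\Phi^\top,\qquad D=S\Gamma\Phi^\top+\Phi\Gamma S^\top.$$
Differentiating (15) gives $\Phi^\top(\mathcal L\,dX)\Phi=0$ and $\Phi^\top dV=0$. So, in the inner product $\langle\cdot,\mathcal L\cdot\rangle$, the matrix $dX$ is the projection of $D$ onto the orthogonal complement of the matrices $\Phi(\cdot)\Phi^\top$. Consequently
$$\langle(\mathcal L\,dX)\Phi\Gamma,S\rangle=\tfrac12\langle dX,\mathcal L\,dX\rangle\le\tfrac12\langle D,\mathcal LD\rangle\le2|S\Gamma|^2.$$

Let $\lambda$ be the least eigenvalue of $\Gamma$, with unit eigenvector $e$. Suppose $\|E\|>2\lambda$. Take $S=ve^\top$, where $v$ is a unit top eigenvector of $E$. This direction is admissible because $E\Phi=0$.

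- If $\lambda=0$, then $D=0$ and $dV=\|E\|S$.
- If $\lambda>0$, then $\langle dV\,\Gamma,S\rangle\ge\lambda\|E\|-2\lambda^2>0$. The map $S\mapsto dV$ is self-adjoint for the inner product $\langle S\Gamma,S'\rangle$, because $4\langle dV\,\Gamma,S'\rangle$ is the Hessian of $J$.

In both cases the linearization has a positive eigenvalue.

For a smooth diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. For almost every start, the limit has $\|E\|\le2\lambda$. By D.2 it then has rank $k$, and
$$|R|^2=\operatorname{tr}E\le2m\lambda.\tag{18}$$

### D.5 Accuracy and transfer

We use Theorem 2.1 and Corollary 3.2 of Beckermann & Townsend (2017), in the following form. Suppose $\mathcal C$ is symmetric with spectrum in $[l_1,l_2]\subset(0,\infty)$, and $\mathcal C\Gamma+\Gamma\mathcal C$ has rank at most $m$. Then the singular values of $\Gamma$ satisfy
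$$\sigma_{1+mn}(\Gamma)\le4\exp\Big(-\frac{\pi^2n}{\log(4l_2/l_1)}\Big)\|\Gamma\|.$$

Take $\mathcal C=(I-\rho M)(I+\rho M)^{-1}$. Then
$$\mathcal C\Gamma+\Gamma\mathcal C=2(I+\rho M)^{-1}bb^\top(I+\rho M)^{-1}.$$
We may take $l_2/l_1=16H^2$, and $\|\Gamma\|\le H$. With $n=\lfloor(k-1)/m\rfloor$, we obtain $\lambda\le4H\exp(-\pi^2n/(2\log8H))$. Eqs. (18) and (3) now give (7).

For transfer, let $\tilde u_i=u(r_i)/|r_i|^{1/2}$, and let $w$ be the output vector whose $n$th block is $(\nu/\rho)^n\tilde u$. Then $|w|^2\le H|\tilde u|^2$, and
$$W^*w=(I-\nu A)^{-1}F_0\tilde u,\qquad Ww=\Phi(I-\nu M)^{-1}\Phi^\top F_0\tilde u.$$
These are the two classical TD solutions in the theorem. They differ by at most $\varepsilon_k|w|$. ∎

## E Spacing of the discounts (Theorem 5)

Write $\tau_j=\tau(\nu_j)$. All the $\tau_j$ lie in an interval of length $\log 4H$. Since $\mathcal G(t)\ge-\log|t|$, we have $\int_{-1}^1\varphi\ge\frac12$. Averaging $n$ over that interval, extended by $1$ at each end, gives $\bar n\ge k/(2\log30H)$.

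Since $\varphi\le1$, we have $\bar n\le k$, so the second claim is trivial for $k\le3$. Assume $k\ge4$, and that $\mathcal I$ has length at least one. Define
$$\mathcal U(w)=\sum_j\mathcal G(w-\tau_j),\qquad e^{-2u_0}=\int e^{-2\mathcal U}\,d\mathfrak m.$$
The hypothesis gives $\mathfrak m$ more than $k$ atoms, so $u_0$ is finite.

By Theorem 1(c), the function $\Theta$ of App. B satisfies $\rho^k\Theta(\xi)=\prod_j\tanh(w-\tau_j)$ when $\rho\xi=\tanh w$. Eq. (11) therefore gives
$$|\alpha(\xi)|=|a|\,e^{\mathcal U(w)-u_0}.$$

**Upper bound.** Take $w=t+i/k$ with $t$ real. By (14), $\operatorname{dist}(\xi,[-1,1])\ge1/(4kH)$. Eq. (13) then gives $\mathcal U(t+i/k)\le u_0+\log(5kH)$.

The function $\mathcal G(t+iy)$ decreases in $y\in[0,\pi/4]$. Its integral over $t$ is affine in $y$, by harmonicity. That integral equals $\pi^2/4$ at $y=0$ and vanishes at $y=\pi/4$. Hence $\mathcal U(t)-\mathcal U(t+i/k)$ is nonnegative and has integral $\pi$. Integrating over a unit window gives
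$$\tfrac{\pi^2}4\bar n\le u_0+\log(5kH)+\pi.$$

**Lower bound.** On the real line, $\mathcal U$ is nonnegative, and it is convex on each component of the complement of the $\tau_j$. The set $\{\mathcal U<u_0+\frac12\log p_0\}$ is thus a union of at most $k+1$ intervals. None of them contains a closed subinterval of $\mathcal I$ of length $k^{-2}$, since that subinterval alone would contribute more than $e^{-2u_0}$ to the defining integral. Their total length within $\mathcal I$ is therefore at most $2/k$. For a unit window inside $\mathcal I$,
$$\tfrac{\pi^2}4n(t)\ge(1-2/k)\big(u_0+\tfrac12\log p_0\big).$$

Combining the two bounds with $\bar n\le k$ yields
$$n(t)\ge\bar n-2-\tfrac4{\pi^2}\big(\log(5kH/\sqrt{p_0})+\pi\big)\ge\bar n-4-\tfrac12\log(kH/p_0).\qquad∎$$

**The corridor example.** Let the walk on $\{1,\dots,Z\}$ step left or right with probability $\frac14$ each, and otherwise stay. A step left from $1$ terminates with unit reward, and a step right from $Z$ stays put. Take $\mu$ uniform.

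The eigenvectors are $s\mapsto\sin(\theta_is)$, with $\theta_i=(2i-1)\pi/(2Z+1)$, and the eigenvalues are $\cos^2(\theta_i/2)$. Each atom of $\mathfrak m$ has mass $4\sin^2\theta_i/(2Z+1)\ge(2Z+1)^{-3}$. The map $\lambda\mapsto\tau(\gamma\lambda)$ is $H$-Lipschitz, so the atoms leave no gap longer than $\pi H/(2Z+1)$ in $[0,\tau(\gamma)]$. This is less than $k^{-2}$ when $Z\ge2Hk^2$.
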